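# SHARP CONDITIONS FOR THE SUPERLINEAR CONVERGENCE OF BFGS AND BROYDEN UPDATING IN THE VARIABLE METRIC PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Qian characterized the q-superlinear convergence of the variable metric proximal point algorithm for $0\in T(z)$ when $T^{-1}$ is differentiable at the origin and the relative errors $\delta_k$ in the subproblems tend to zero. We determine when the standard secant updates meet their criterion. Let $\omega$ be the modulus of differentiability, and fix the proximal parameter. The algorithm is locally q-superlinearly convergent if $\sum_k\omega(k^{-k})^p$ is finite and $\sum_k\delta_k^p$ is small. Here $p=2$ for Broyden's update, and $p=3$ for the BFGS and DFP updates when the derivative is symmetric. If either series diverges, there is a counterexample, provided that the tolerances are nonincreasing and $\omega(r)$ is bounded below by a power of $1/\log(1/r)$. The same condition on $\omega$, with $p=3$, governs the classical BFGS method with line searches on uniformly convex functions. In particular, BFGS can fail to converge q-superlinearly on a uniformly convex $C^2$ function, in two variables with unit Wolfe steps and in four variables with exact line searches.

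**Key words.** maximal monotone operator, proximal point methods, BFGS update, Broyden update, superlinear convergence, Dennis–Moré condition

**AMS subject classifications.** Primary, 90C53; Secondary, 90C25, 47H05, 65K05

## 1. Introduction.

The variable metric proximal point algorithm (VMPPA) of Burke and Qian [5] solves a monotone inclusion $0\in T(z)$ by applying a Newton-like iteration to an inexactly computed resolvent. Its local theory asks for very little. The operator $T^{-1}$ is to be differentiable at one point, and the relative errors $\delta_k$ are to tend to zero. A convergent run is then q-superlinear exactly when its matrices satisfy a condition of Dennis–Moré type [5, Theorem 20], [10]. The exact derivative satisfies this condition. An implementation, however, must learn the derivative from the iterates, and the companion paper [6] verifies the condition for the Broyden and BFGS updates only under additional hypotheses. We ask how much smoothness and accuracy these updates really need.

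The question is already of interest for smooth minimization. When $T=\partial f$ and the subproblems are solved exactly, the VMPPA is a quasi-Newton method applied to the Moreau–Yosida regularization of $f$. Newton's method is locally q-superlinear on every uniformly convex $C^2$ function. The corresponding theorems for BFGS all assume something more. To our knowledge, it has not been determined whether the extra assumption can be removed.

In [4], Broyden, Dennis, and Moré assume that the derivative is Hölder continuous at the solution. Powell uses a Lipschitz condition, both for exact line searches [14] and for Wolfe line searches [15]. Byrd and Nocedal [7] isolate the relevant quantity, the relative error $\varepsilon_k$ in the $k$th secant pair, and show that $\sum\varepsilon_k<\infty$ suffices. The explicit rates in [13, 16] and the Broyden scheme for nonexpansive maps in [17] also rely on conditions of Lipschitz type.

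Two works come closer to our question. Griewank [12] obtains r-superlinear convergence of BFGS under strict differentiability of the gradient at the minimizer, with no modulus. An [1, Theorem 3.2] obtains q-superlinear convergence of a BFGS-based method under a square-Dini condition on the Hessian. This is the weakest sufficient condition on the modulus that we know of.

We find the exact thresholds. For Broyden's update the critical exponent is 2. Sufficiency then follows from a classical identity, and our contribution is the converse. Below the threshold, Broyden's method can even break down from points arbitrarily close to the solution. For BFGS and DFP the critical exponent is 3, and both directions are new. The table gives the outcome on the usual scales.

| Local q-superlinear convergence is guaranteed | Broyden | BFGS, DFP (symmetric derivative) |
|---|---|---|
| for tolerances $\delta_k=\delta_0(k+1)^{-a}$ with $\delta_0>0$ small | iff $a>1/2$ | iff $a>1/3$ |
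| for the modulus $\omega(r)=(\log(1/r))^{-a}$ | iff $a>1/2$ | iff $a>1/3$ |

For BFGS with Wolfe or exact line searches on uniformly convex functions, the positive result is global: it holds for every starting point and every positive definite initial matrix.

The exponent 3 comes from a relation that is lost when the secant pairs are treated as arbitrary data. After a unit step, the defect in the secant equation is the next residual, and so it determines the next search direction. We exploit this with a potential function that vanishes to third order at the true derivative. The Frobenius norm argument of [4] and the trace–determinant argument of [7] use potentials that vanish to second order.

In the counterexamples, small errors slowly build up a fixed error in the matrix, in a direction that the steps avoid. A single step in that direction then makes only linear progress. The mechanism resembles bursting in adaptive control [2]. As in earlier counterexamples for nonconvex functions (e.g., [9]), we first prescribe the iterates and then interpolate a function.

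Section 2 states the algorithm and puts it in a normal form. Section 3 proves the cubic estimate. Section 4 contains the convergence theorems, and section 5 shows that they are sharp.

Throughout, $\mathcal H$ is a real separable Hilbert space with closed unit ball $\mathbb B$, and $uv^T$ denotes the operator $x\mapsto\langle v,x\rangle u$. We write $\|\cdot\|_p$ for the Schatten norm, that is, the $\ell^p$ norm of the singular values. Positive definite operators are self-adjoint and have bounded inverses. The letter $C$ denotes a constant that may change from line to line. Finite termination at a solution counts as superlinear convergence.

## 2. The algorithm and the secant updates.

Let $T:\mathcal H\rightrightarrows\mathcal H$ be maximal monotone, fix $c\ge1$, and set $D=(I+cT)^{-1}-I$.

**The VMPPA with secant updating.** Given $z^k$ and an invertible operator $B_k$, find $w^k$ with

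$$(\mathcal L)\qquad \|w^k-D(z^k)\|\le\delta_k\|w^k\|.$$

Stop if $w^k=0$. Otherwise set $z^{k+1}=z^k+B_k^{-1}w^k$, and obtain $B_{k+1}$ from $B_k$ by an update with $s=z^{k+1}-z^k$ and $y=w^k-w^{k+1}$.

We consider Broyden's update

$$B_+=B+\frac{(y-Bs)s^T}{\|s\|^2}\tag{1}$$

and, for a fixed $\xi\in[0,1]$, the symmetric update

$$B_+=B-\frac{(Bs)(Bs)^T}{\langle Bs,s\rangle}+\frac{yy^T}{\langle y,s\rangle}+\xi\langle Bs,s\rangle vv^T,\qquad v=\frac{y}{\langle y,s\rangle}-\frac{Bs}{\langle Bs,s\rangle}.\tag{2}$$

The choices $\xi=0$ and $\xi=1$ give BFGS and DFP. Both (1) and (2) satisfy $B_+s=y$, and (2) preserves positive definiteness when $\langle y,s\rangle>0$. *We set $p=2$ when (1) is used and $p=3$ when (2) is used.*

**Definition 1.** *A modulus is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(r)\to0$ as $r\to0$. We say that $T^{-1}$ is $\omega$-differentiable at the origin if there are a point $\bar z$, a bounded linear operator $J$, and a constant $K$ such that*

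$$\emptyset\ne T^{-1}(v)\subset\bar z+Jv+K\omega(\|v\|)\|v\|\mathbb B\qquad\text{for all small }v.$$

The differentiability assumed in [5] is $\omega$-differentiability for some modulus. Our conditions are expressed through the series

$$\Sigma_p(\omega)=\sum_{k\ge1}\omega(k^{-k})^p.$$

Let $l\geq1$ be an integer. For large $k$ we have $Ck^{-k/l}\le j^{-j}$ with $j=\lfloor k/(l+1)\rfloor$. Hence

$$\Sigma_p(\omega)<\infty\quad\Longrightarrow\quad\sum_k\omega(Ck^{-k/l})^p<\infty\quad\text{for all }C\text{ and }l.\tag{3}$$

It is convenient to separate the updating from the problem being solved. A *secant sequence* consists of nonzero vectors $g_k$, step lengths $\alpha_k>0$, and invertible operators $B_k$, where $B_{k+1}$ is the update of $B_k$ with

$$s_k=-\alpha_kB_k^{-1}g_k,\qquad y_k=g_{k+1}-g_k.$$

Its Dennis–Moré ratios and secant errors are

$$\sigma_k=\frac{\|(B_k-I)s_k\|}{\|s_k\|},\qquad\varepsilon_k=\frac{\|y_k-s_k\|}{\|s_k\|}.$$

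Note that $\sigma_k$ depends only on $B_k$ and $g_k$.

**Proposition 2.** *Let $T^{-1}$ be $\omega$-differentiable at the origin, and let $\delta_k\le1/2$. Then $G=(I+J/c)^{-1}$ exists. If (2) is used, assume that $J$ is self-adjoint. A fixed linear change of variables takes $(z^k-\bar z,-w^k,B_k)$ to $(x_k,g_k,B_k)$ and $G$ to $I$. The result is a secant sequence with $\alpha_k=1$, $x_{k+1}=x_k+s_k$, and*

$$\|g_k-x_k\|\le\eta_k\|x_k\|,\qquad\eta_k=C\big(\delta_k+\omega(C\|x_k\|)\big).\tag{4}$$

*Proof.* Monotonicity gives $\langle Jv,v\rangle\ge0$, so $G$ exists and $\|G\|\le1$. By [5, Proposition 3], $D$ is nonexpansive and $z+D(z)\in T^{-1}(-D(z)/c)$. Therefore

$$\|D(z)+G(z-\bar z)\|\le K\omega(\|z-\bar z\|)\|z-\bar z\|$$

near $\bar z$, which is the only region in which (4) is asserted or used. For (1), leave $z-\bar z$ unchanged and multiply $-w$ and $B$ on the left by $G^{-1}$. For (2), pass to $G^{1/2}(z-\bar z)$, $-G^{-1/2}w$, and $G^{-1/2}BG^{-1/2}$. These substitutions preserve the respective updates, and $(\mathcal L)$ gives (4). ∎

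In these variables the criterion of [5, Theorem 20] reads $\sigma_k\to0$. For (1), with $\|s\|=1$, we have $B_+-I=(B-I)(I-ss^T)+(y-s)s^T$. This gives the classical identity (cf. [4])

$$\|B_{k+1}-I\|_2^2=\|B_k-I\|_2^2-\sigma_k^2+\varepsilon_k^2.\tag{5}$$

## 3. A cubic estimate for the symmetric updates.

Define $\varphi$ on $(0,\infty)$ by

$$\varphi(1)=0,\qquad\varphi'(b)=\frac{(b-1)|b-1|}{b(b+1)},$$

and set $\Phi(B)=\operatorname{tr}\varphi(B)$. Direct calculation gives

$$|\varphi'(b)|\le\Big(1-\frac1b\Big)^2,\qquad\varphi''(b)=\frac{|b-1|(3b+1)}{b^2(b+1)^2},\qquad\varphi(b)\ge\frac{\min\{|b-1|,1\}^3}{18}.\tag{6}$$

Also $\varphi(b)\le|b-1|^3$ when $|b-1|\le1/2$. The next theorem is the counterpart of (5) with cubes in place of squares. Its constant depends neither on the dimension nor on the condition numbers of the $B_k$.

**Theorem 3.** *There is an absolute constant $\kappa_0>0$ with the following property. Let $0<\kappa\le\kappa_0$. Consider a secant sequence for (2) with $B_0$ positive definite and $\Phi(B_0)<\infty$. Suppose that, for $k<N$, we have $\varepsilon_k\le1/2$ and*

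$$(\mathcal S)\qquad|\alpha_k-1|\le2(\sigma_k+\varepsilon_k)\quad\text{whenever }\sigma_k\le\kappa.$$

*Suppose also that either* (a) *$\sigma_k\le\kappa$ for all $k\le N$, or* (b) *$\xi=0$ and $\dim\mathcal H<\infty$. Then, with $C$ depending only on $\kappa$,*

$$\Phi(B_N)+\sum_{k<N}\min\{\sigma_k,1\}^3\le C\Big(\Phi(B_0)+\sum_{k<N}\varepsilon_k^3\Big).\tag{7}$$

We need two lemmas on a single step. In them we drop the index $k$, write $+$ for $k+1$, and scale so that $\|s\|=1$.

**Lemma 4.** *There are absolute constants $\gamma\in(0,1/288]$, $\kappa_0\in(0,1/54]$, and $C$ with the following property. If $\Phi(B)<\infty$, $\varepsilon\le1/2$, $\max\{\sigma,\sigma_+\}\le\kappa_0$, and $|\alpha-1|\le2(\sigma+\varepsilon)$, then the update (2) satisfies*

$$\Phi(B_+)-\Phi(B)\le-2\gamma\sigma^3+\gamma\sigma_+^3+C\varepsilon^3.$$

*Proof.* Put $\Delta=B_+-B$, $r=\Delta s=y-Bs$, and $\nu=\sigma+\varepsilon$. Then $\|r\|\le\nu\le1$. Let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $B$ and $B_+$, with eigenvalues $a_i$ and $b_j$. The expansion behind Klein's inequality [8] gives

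$$\Phi(B_+)-\Phi(B)=\operatorname{tr}\big(\varphi'(B_+)\Delta\big)-R,\qquad R=\sum_{i,j}\langle u_i,v_j\rangle^2\,d(a_i,b_j),\tag{8}$$

where $d(a,b)=\varphi(a)-\varphi(b)-\varphi'(b)(a-b)\ge0$. In infinite dimensions all the sums converge absolutely, because $(a_i-1)$ and $(b_j-1)$ belong to $\ell^3$.

We first bound the trace. Write $[x]=\|(I-B_+^{-1})x\|$. By (6),

$$|\langle\varphi'(B_+)x,x'\rangle|\le[x]\,[x'].$$

The secant equation gives $[y]=\varepsilon$, and the definition of $\sigma_+$ gives $[g_+]\le2\sigma_+\|g_+\|$. Since $Bs=-\alpha g$,

$$r=\alpha g_++(1-\alpha)y.$$

This is where the choice of the next direction enters. It follows that

$$\alpha\|g_+\|\le4\nu,\qquad[r]\le8\nu\sigma_++2\nu\varepsilon.\tag{9}$$

The numbers $\langle y,s\rangle$ and $\beta=\langle Bs,s\rangle$ lie in $[1/2,3/2]$, so $\mu=1/\langle y,s\rangle-1/\beta$ satisfies $|\mu|\le4\nu$. Substituting $Bs=y-r$ in (2), we obtain

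$$\Delta=\mu yy^T+\frac{yr^T+ry^T-rr^T}{\beta}+\xi\beta\Big(\mu y+\frac r\beta\Big)\Big(\mu y+\frac r\beta\Big)^T.\tag{10}$$

Consequently,

$$\big|\operatorname{tr}(\varphi'(B_+)\Delta)\big|\le C\big(\nu\varepsilon^2+\varepsilon[r]+[r]^2\big)\le C\big(\nu\varepsilon^2+\varepsilon\nu\sigma_++\nu^2\sigma_+^2\big).\tag{11}$$

We next bound $R$ from below. Let $m=\max\{1,a,b\}$. By (6), $\varphi''(t)\ge|t-1|/(2m^3)$ for $t$ between $a$ and $b$. Hence

$$d(a,b)=(a-b)^2\int_0^1(1-t)\varphi''\big(b+t(a-b)\big)\,dt\ge\frac{(a-b)^2\max\{|a-1|,|b-1|\}}{Cm^3}.$$

Considering $m\le2$ and $m>2$ separately, we find for $0<\tau\le1$ that

$$d(a,b)\ge\frac{\tau(a-b)^2}{C(1+a^2+b^2)}\qquad\text{if }\max\{|a-1|,|b-1|\}>\tau.\tag{12}$$

Suppose that $\sigma>2\varepsilon$. Then $\|r\|\ge\nu/3$, and (9) gives $[r]\le9\kappa_0\nu\le\|r\|/2$. The vector $x=B_+^{-1}r/\|r\|$ therefore satisfies $\|x\|\le3/2$, $\|B_+x\|=1$, and

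$$\frac{\|r\|}2\le\langle\Delta s,x\rangle=\sum_{i,j}(b_j-a_i)\langle u_i,v_j\rangle\langle s,u_i\rangle\langle x,v_j\rangle.$$

Take $\tau=\|r\|/12$. Let $\Pi$ and $\Pi_+$ be the spectral projections of $B$ and $B_+$ for the interval $[1-\tau,1+\tau]$. The terms with both eigenvalues in this interval add up to

$$\langle\Pi s,(B_+-I)\Pi_+x\rangle-\langle(B-I)\Pi s,\Pi_+x\rangle\le3\tau=\frac{\|r\|}4.$$

Applying (12) and the Cauchy–Schwarz inequality to the remaining terms gives

$$\frac{\|r\|^2}{16}\le\frac{CR}\tau\sum_{i,j}(1+a_i^2+b_j^2)\langle s,u_i\rangle^2\langle x,v_j\rangle^2=\frac{CR}\tau\big(\|x\|^2+\|Bs\|^2\|x\|^2+1\big).$$

Thus $R\ge\|r\|^3/C\ge\sigma^3/(27C)$. If instead $\sigma\le2\varepsilon$, we use only $R\ge0$. In both cases

$$R\ge\gamma_1(\sigma^3-8\varepsilon^3)\tag{13}$$

with an absolute constant $\gamma_1>0$.

Set $\gamma=\min\{\gamma_1/3,1/288\}$. We have $\nu^2\sigma_+^2\le\kappa_0\nu^2\sigma_+$. For sufficiently small $\kappa_0$, Young's inequality therefore bounds the right side of (11) by $\gamma(\sigma^3+\sigma_+^3)+C\varepsilon^3$. Combining this with (8) and (13) proves the lemma. ∎

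The second lemma has a larger error term, but it applies to every BFGS step. It combines the function used by Byrd and Nocedal [7] with an eigenvalue interlacing property that goes back to Fletcher [11].

**Lemma 5.** *Let $\xi=0$, $\dim\mathcal H<\infty$, and $\varepsilon\le1/2$, and put $t=\min\{\sigma,1\}$. Then, with an absolute constant $C$,*

$$\Phi(B_+)-\Phi(B)\le-\frac{t^3}{96}+C\varepsilon.$$

*Proof.* Let $\psi(b)=b-1-\log b$ and $\Psi(B)=\operatorname{tr}\psi(B)$. Let $\widetilde B$ be the BFGS update of $B$ with $y$ replaced by $s$. Then

$$\|B_+-\widetilde B\|_1=\Big\|\frac{yy^T}{\langle y,s\rangle}-ss^T\Big\|_1\le C\varepsilon,\qquad\frac{\det B_+}{\det\widetilde B}=\langle y,s\rangle.$$

Hence $\Psi(B_+)\le\Psi(\widetilde B)+C\varepsilon$. The function $\varphi-\psi$ is 2-Lipschitz. By Lidskii's inequality [3], the $\ell^1$ distance between the ordered eigenvalues of two symmetric matrices is at most their distance in $\|\cdot\|_1$. Thus $\Phi(B_+)\le\Phi(\widetilde B)+C\varepsilon$.

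It remains to compare $B$ with $\widetilde B$. Let $a=\langle Bs,s\rangle$ and $e=\|Bs-as\|$, so that $\sigma^2=(a-1)^2+e^2$. The trace and determinant formulas for the update give

$$\Psi(B)-\Psi(\widetilde B)=\psi(a)+\frac{e^2}a\ge\frac{t^2}4.$$

Here we used $\psi(a)\ge(a-1)^2/4$ for $a\le2$ and $\psi(a)\ge1/4$ for $a\ge2$.

For $b>1$, let $\chi(b)$ be the number of eigenvalues of $B$ above $b$ minus the corresponding number for $\widetilde B$. For $b<1$, count the eigenvalues below $b$ instead. Since

$$\widetilde B^{-1}=(I-ss^T)B^{-1}(I-ss^T)+ss^T,$$

Cauchy's interlacing theorem shows that $\chi$ takes only the values 0 and 1. Moreover,

$$\Phi(B)-\Phi(\widetilde B)=\int_0^\infty\chi|\varphi'|,\qquad\Psi(B)-\Psi(\widetilde B)=\int_0^\infty\chi|\psi'|.$$

The integral of $|\psi'|$ over $|b-1|\le t/4$ is at most $t^2/8$. Outside this interval, $|\varphi'|\ge(t/12)|\psi'|$. Therefore $\Phi(B)-\Phi(\widetilde B)\ge(t/12)(t^2/8)$. ∎

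*Proof of Theorem 3.* Put $t_k=\min\{\sigma_k,1\}$. We claim that

$$\Phi(B_{k+1})-\Phi(B_k)\le-2\gamma t_k^3+\gamma t_{k+1}^3+C\varepsilon_k^3\qquad(k<N).$$

If $\sigma_k,\sigma_{k+1}\le\kappa$, this is Lemma 4. Otherwise we are in case (b), and $t_k^3+t_{k+1}^3\ge\kappa^3$. The claim then follows from Lemma 5, because $3\gamma\le1/96$ and $C\varepsilon_k\le\gamma\kappa^3+C(\kappa)\varepsilon_k^3$.

Sum the claim over $k<N$. By (6), the boundary term satisfies $\gamma t_N^3\le18\gamma\Phi(B_N)\le\Phi(B_N)/2$, and (7) follows. ∎

## 4. Superlinear convergence.

### 4.1. Monotone operators.

**Theorem 6.** *Let $T$ be maximal monotone, and let $T^{-1}$ be $\omega$-differentiable at the origin with $\Sigma_p(\omega)<\infty$. If (2) is used, let $J$ and $B_0$ be self-adjoint. There is a $\rho>0$ such that, whenever*

$$\|z^0-\bar z\|+\|B_0-(I+J/c)^{-1}\|_p+\Big(\sum_k\delta_k^p\Big)^{1/p}\le\rho,$$

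*the VMPPA is well defined and either terminates at $\bar z$ or satisfies*

$$\sum_k\bigg(\frac{\|z^{k+1}-\bar z\|}{\|z^k-\bar z\|}\bigg)^p<\infty.$$

*In particular, it converges q-superlinearly.*

*Proof.* Use the variables of Proposition 2, and put $q_k=\|x_{k+1}\|/\|x_k\|$. We have $x_{k+1}=(x_k-g_k)-(B_k-I)s_k$. Hence, if $\eta_k$ and $\|B_k-I\|$ are at most $1/10$,

$$q_k\le\eta_k+4\sigma_k\le\tfrac12,\qquad\varepsilon_k\le2(\eta_k+\eta_{k+1}).\tag{14}$$

Let $\bar\eta_k$ be the value of $\eta_k$ in (4) with $\|x_k\|$ replaced by $\|x_0\|k^{-k/p}$, where $0^0=1$. Put $S=\sum_k\bar\eta_k^{\,p}$. By (3) and dominated convergence, $S\to0$ as $\rho\to0$.

Fix a small $\beta>0$. We show by induction that, if $\rho$ is sufficiently small, then until termination

$$\|B_k-I\|\le\beta\quad(k\le N),\qquad\sum_{k<N}q_k^p\le\tfrac12.\tag{15}$$

This is clear for $N=0$. Assume it for $N$. The arithmetic–geometric mean inequality gives $\|x_k\|\le\|x_0\|k^{-k/p}$ for $k\le N$. By (14), $q_N\le1/2$, so $\sum_{k\le N}q_k^p\le1$ and the same bound holds for $k=N+1$. Therefore $\eta_k\le\bar\eta_k$ for $k\le N+1$, and $\sum_{k\le N}\varepsilon_k^p\le CS$.

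In particular, $B_{N+1}$ is defined. By (1) or (10),

$$\|B_{N+1}-I\|\le C(\beta+S^{1/p})\le\kappa_0$$

when $\beta$ and $\rho$ are small. We may now apply (5), or Theorem 3(a) together with (6), to obtain

$$\|B_{N+1}-I\|^p+\sum_{k\le N}\sigma_k^p\le C(\rho^p+S).$$

The constant does not depend on $N$. For small $\rho$, this estimate and (14) give (15) for $N+1$. The theorem follows from (15). ∎

### 4.2. The BFGS method with line searches.

We call $f\in C^2(\mathbb R^n)$ *uniformly convex* if the eigenvalues of $\nabla^2f$ lie in a fixed compact subset of $(0,\infty)$. The BFGS method generates a secant sequence with $g_k=\nabla f(x_k)$ and $x_{k+1}=x_k+s_k$. We consider two rules for $\alpha_k$.

The *exact rule* minimizes $f$ along the search direction. The *Wolfe rule*, with constants $0<\mu_1<1/2$ and $\mu_1<\mu_2<1$, requires

$$f(x_{k+1})\le f(x_k)+\mu_1\langle g_k,s_k\rangle,\qquad\langle g_{k+1},s_k\rangle\ge\mu_2\langle g_k,s_k\rangle,\tag{16}$$

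and takes $\alpha_k=1$ whenever this value is admissible.

We use Powell's theorem [15] (see also [7]): on a uniformly convex function, BFGS with steps satisfying (16) converges to the minimizer from every starting point and every positive definite initial matrix. Exact steps satisfy (16) for a sufficiently small $\mu_1$, so the theorem covers both rules.

**Theorem 7.** *Let $f\in C^2(\mathbb R^n)$ be uniformly convex with minimizer $\bar x$. Suppose that*

$$\|\nabla^2f(x)-\nabla^2f(\bar x)\|\le K\omega(\|x-\bar x\|)\quad\text{near }\bar x,\qquad\Sigma_3(\omega)<\infty.$$

*Then, for every $x_0$ and every positive definite $B_0$, the BFGS method with the Wolfe rule or the exact rule converges q-superlinearly. Unless it terminates, the ratios $\|x_{k+1}-\bar x\|/\|x_k-\bar x\|$ belong to $\ell^3$.*

*Proof.* By affine invariance, assume that $\bar x=0$ and $\nabla^2f(0)=I$. This replaces $\omega(r)$ by $C\omega(Cr)$. The numbers $e_k=(f(x_k)-f(0))^{1/2}$ decrease to zero and are comparable to both $\|x_k\|$ and $\|g_k\|$. Thus $\varepsilon_k\le C\omega(Ce_k)$ for large $k$.

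We first check $(\mathcal S)$ for large $k$. Under the exact rule, $\alpha_k=\langle B_ks_k,s_k\rangle/\langle y_k,s_k\rangle$, so $(\mathcal S)$ holds once $\varepsilon_k\le1/2$. For the Wolfe rule, let $d=-B_k^{-1}g_k$. If $\sigma_k\le\kappa$ and $\|\nabla^2f-I\|\le\kappa$ on $[x_k,x_k+d]$, then

$$\begin{gathered}\langle g_k,d\rangle=-(1+O(\kappa))\|d\|^2,\qquad\langle\nabla f(x_k+d),d\rangle=O(\kappa)\|d\|^2,\\ f(x_k+d)-f(x_k)=-\big(\tfrac12+O(\kappa)\big)\|d\|^2.\end{gathered}\tag{17}$$

Hence the unit step satisfies (16) when $\kappa=\kappa(\mu_1,\mu_2)\le\kappa_0$ is small. If $\sigma_k\le\kappa$, then $\|d\|\le2\|g_k\|$, so the bound on the Hessian holds for large $k$. This proves $(\mathcal S)$.

Put $q_k=e_{k+1}/e_k\le1$. For large $k$,

$$q_k\le C(\min\{\sigma_k,1\}+\varepsilon_k).$$

This is trivial if $\sigma_k>\kappa$. Otherwise it follows from the first inequality in (9), whose derivation does not involve $\sigma_+$. Applying Theorem 3(b) from a sufficiently late index gives

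$$\sum_{k<N}q_k^3\le R_N:=C\Big(1+\sum_{k<N}\omega(Ce_k)^3\Big),\qquad\text{and so}\qquad e_N\le e_0\Big(\frac{R_N}N\Big)^{N/3}.\tag{18}$$

Since $R_N=o(N)$, (18) gives $Ce_k\le2^{-k}$ for large $k$. Monotonicity of $\omega$ gives $\omega(j^{-j})^3\le\Sigma_3(\omega)/j$. Taking $j=\lfloor\sqrt k\rfloor$, we find that $R_N=O(\sqrt N)$. A second use of (18) now gives $e_N\le N^{-N/7}$ for large $N$. By (3), $R_N$ is bounded, and therefore $\sum q_k^3<\infty$. ∎

## 5. Sharpness of the conditions.

For the converse statements about $\omega$ we assume that

$$(\mathcal R)\qquad\omega(r)\ge(\log(1/r))^{-A}\quad\text{for some }A>0\text{ and all small }r>0.$$

This is a mild restriction, since adding $1/\log(1/r)$ to a modulus near zero does not affect the convergence of $\Sigma_p$.

**Theorem 8.** *Let $\omega$ satisfy $(\mathcal R)$ and $\Sigma_3(\omega)=\infty$, and let $0<\epsilon<1$. Consider BFGS with a given Wolfe rule and $n\ge2$, or with the exact rule and $n\ge4$. There is a function $f\in C^2(\mathbb R^n)$ with minimizer $0$ and*

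$$\|\nabla^2f(x)-I\|\le\min\{\epsilon,\omega(\|x\|)\}\quad\text{for all }x,$$

*and there is a point $x_0$, such that the run started from $x_0$ and $B_0=I$ satisfies*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}>0.$$

*Under the Wolfe rule, every step of this run is a unit step.*

**Theorem 9.** *Let $\dim\mathcal H\ge2$, and use either (1) or (2) in the VMPPA.*

(a) *Let $(\delta_k)$ be nonincreasing with $\sum\delta_k^p=\infty$, and let $T=I$. There are runs satisfying $(\mathcal L)$, with $B_0=(I+J/c)^{-1}$ and $z^0$ arbitrarily close to the solution, that are not q-superlinear.*

(b) *Let $\omega$ satisfy $(\mathcal R)$ and $\Sigma_p(\omega)=\infty$. There is a strongly convex $C^2$ function whose gradient $T$ has the following properties. The inverse $T^{-1}$ is $\omega$-differentiable at the origin. There are exact runs $(\delta_k=0)$, starting arbitrarily close to $(\bar z,(I+J/c)^{-1})$ in the sense of Theorem 6, that are not q-superlinear.*

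(c) *For Broyden's update,* (a) *and* (b) *also hold with "are not q-superlinear" replaced by "produce a singular matrix before reaching the solution."*

Both theorems rest on one construction, which we carry out in three settings:

- (A) update (1) in $\mathbb R^2$, with $\alpha_k=1$;
- (B) update (2) in $\mathbb R^2$, with $\alpha_k=1$;
- (C) the BFGS update in $\mathbb R^4$, with $\langle g_{k+1},s_k\rangle=0$.

**Proposition 10.** *Fix one of these settings and $\beta\in(0,1/4]$, and put $m=30$. There is an $a>0$ with the following property. For every nonincreasing sequence $(\eta_k)$ in $(0,1]$ with $\sum\eta_k^p=\infty$, there is a secant sequence with $B_0=I$ and $\|g_0\|=1$ such that*

(i) *$\|y_k-s_k\|\le\frac13\eta_k\|g_k\|$ for all $k$;*

(ii) *$(a\eta_{k+2m})^4\le\|g_{k+1}\|/\|g_k\|\le3/5$ for all $k$;*

(iii) *$\|B_k-I\|\le2\beta$ for all $k$, and $\|B_k-I\|\le\eta_k$ for infinitely many $k$;*

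(iv) *$\|g_{k+1}\|/\|g_k\|\ge\beta/4$ for infinitely many $k$.*

*In setting* (A) *there is also a sequence satisfying* (i) *and* (ii) *in which infinitely many $B_k$ are singular. At each such index, this sequence is restarted by setting $s_k=y_k$ and $B_{k+1}=I$.*

*Proof.* Let $e_1,\dots,e_n$ be the standard basis, and let $E=e_n^\perp$. Put $M=e_1e_2^T$ in (A), and $M=e_ne_n^T$ in (B) and (C). Every matrix $I+bM$ acts as the identity on $E$. We shall raise $b$ slowly while the residuals stay near $E$.

The sequence is built in blocks of at most $m$ steps. A block that starts at index $k$ uses the parameters

$$\theta=a\eta_{k+m},\qquad\tau=(a\eta_{k+2m})^4.$$

At its start we require, for some $b\in[0,\beta)$, that

$$\|B_k-I-bM\|\le\theta^{7/2},\qquad\operatorname{dist}(g_k/\|g_k\|,E)\le\theta.\tag{19}$$

Initially $b=0$ and $g_0=e_1$. The constants in the $O$-terms below depend only on $\beta$, and $a$ is chosen small at the end.

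*Step 1: the desired change in the matrix.* With $u_\pm=e_1\pm\theta e_n$, we have

$$\theta^2e_1e_n^T=\frac\theta4(u_++u_-)(u_+-u_-)^T,\qquad\theta^3e_ne_n^T=\frac\theta2\big(u_+u_+^T+u_-u_-^T-2e_1e_1^T\big).\tag{20}$$

These two identities account for the two exponents. We use the following bases of rank-one matrices:

- in (A), the four matrices $uv^T$ with $u,v\in\{u_+,u_-\}$;
- in (B), the three matrices $uu^T$ with $u\in\{e_1,u_+,u_-\}$;
- in (C), the ten matrices $uu^T$, where $u$ is $u_-$, $e_i$, $e_i+\theta e_4$, or $e_i+e_j$, with distinct $i,j\le3$.

The first spans all matrices, and the other two span the symmetric matrices. Each is the image of a fixed basis under $X\mapsto\Lambda X\Lambda$, where $\Lambda=\operatorname{diag}(1,\dots,1,\theta)$. The coordinates of a matrix $X$ are therefore $O(\|X\|/\theta^2)$.

Put $b'=b+\theta^p$. By (19) and (20), the coordinates of $I+b'M-B_k$ are $O(\theta)$. In (A) and (B), each has absolute value at least $\theta/5$.

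*Step 2: adding the terms one at a time.* A *turn* to the direction $u$ is the choice $g_+=\tau\|g\|u/\|u\|$. We first plan the block with $\tau=0$. In the plan, a turn uses $g_+=0$ in the update and declares $u$ to be the next residual direction. This makes sense because a step is invariant under a common scaling of $g$ and $g_+$. A planned turn with $\alpha=1$ leaves $B$ unchanged. For (2) we also use the fact that

$$y=\lambda Bs\quad\Longrightarrow\quad B_+=B+(\lambda-1)\frac{gg^T}{\langle g,B^{-1}g\rangle}.\tag{21}$$

In (A), to add a term $\zeta uv^T$, turn to $-Bv$. The next step is then $s=\lambda v$ for some $\lambda>0$. Choose $g_+=\zeta\lambda\|v\|^2u$. By (1), $B_+=B+\zeta uv^T$.

In (B), to add $\zeta uu^T$, turn to $u$ and then choose $g_+=-\zeta\langle u,B^{-1}u\rangle g$. By (21), $B_+=B+\zeta uu^T$.

In (C), suppose that $g$ is parallel to $u$. Take $\alpha=(1+\zeta\langle u,B^{-1}u\rangle)^{-1}$ and make a turn. Then $y=Bs/\alpha$, and again $B_+=B+\zeta uu^T$. Here the new direction must be orthogonal to $s$. To reach a prescribed direction $u'$, first turn to a unit vector $w\in E$ orthogonal to both $B^{-1}u$ and $B_+^{-1}u'$. Such a vector exists because $\dim E=3$. Then take a step with $\alpha=1$ and turn to $u'$, which is allowed because $\langle u',B_+^{-1}w\rangle=0$. The same device, with $\zeta=0$, reaches the first direction of the block.

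After all the terms have been added, the planned matrix is $I+b'M$. During these steps $B=I+bM+O(\theta)$, the residual directions are within $O(\theta)$ of $E$, $\alpha=1+O(\theta)$, and $\|g_+\|=O(\theta)\|g\|$. Hence

$$\|y-s\|=\|g_++(\alpha B^{-1}-I)g\|=O(\theta)\|g\|.\tag{22}$$

If $b'<\beta$, end the block by moving to the direction $e_1$.

*Step 3: the slow step.* Suppose that $b'\ge\beta$. Then $b'\le3\beta/2$ for small $a$.

In (A) and (B), turn to $(I+b'M)e_2$, so that $s$ is parallel to $e_2$. Take $g_+=g+s$. Then $y=s$ and $B_+=I$. The ratio $\|g_+\|/\|g\|$ is $b'/\sqrt{1+b'^2}$ in (A) and $b'/(1+b')$ in (B). Finish with a turn to $e_1$.

In (C), move to the direction $e_1+e_4$. Take $\alpha=\langle g,B^{-1}g\rangle/\|B^{-1}g\|^2$ and $g_+=g+s$. Then $y=s$, $g_+\perp s$, and

$$\frac{\|g_+\|}{\|g\|}=\frac{b'}{\sqrt{2+2(1+b')^2}}.$$

The symmetric matrix $B_+$ fixes $s$, $e_2$, and $e_3$. Thus $g_+$ is its remaining eigenvector, with eigenvalue $\lambda=\det B_+\in[1,1+b']$. Take one more step with $\alpha=\lambda$, turning to $e_2$. By (21), the matrix becomes $I$.

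In every setting, the slow step has a ratio in $[b'/3,b']$, the last two planned steps have $y=s$, and the next block starts with $b=0$.

*Step 4: carrying out the plan.* Now use the positive value of $\tau$. Keep the planned step lengths, the planned directions of the turns, and the planned vectors $g_+/\|g\|$ in the other steps of Step 2. In the slow step, apply the formulas of Step 3 to the actual $B$ and $g$. In (C), project the direction of each turn onto the actual $s^\perp$.

Near the plan, all denominators are bounded away from zero. Hence the state $(B,g/\|g\|)$ after a step is a Lipschitz function of the preceding state and of $\tau$, with a constant depending only on $\beta$. A block has at most $m$ steps, so the actual states differ from the planned ones by $O(\tau)$. The parameter $\theta'$ of the next block satisfies $\tau\le\theta'^4$, and so (19) is restored when $a$ is small. These errors do not accumulate, since Step 1 always starts from the actual matrix.

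Property (i) follows from (22) and Step 3, because $\theta\le a\eta_j$ for every index $j$ in the block. Each residual ratio equals $\tau$, is comparable to $\theta$, or belongs to a slow step. This gives (ii). The first part of (iii) is clear from the construction.

Number the blocks from zero. The $j$th block has $\theta\ge a\eta_{(j+1)m}$, so the increments $\theta^p$ have an infinite sum. Step 3 therefore occurs infinitely often, which gives (iv) and the rest of (iii).

*Step 5: singular matrices.* In (A), the matrices $I+bM$ have uniformly bounded inverses for $0\le b\le4$. We may therefore continue Step 2 until $b'\ge3$. Then turn to $-(I+b'M)(e_1+te_2)$, where $t\in[0,1]$, and take $g_+=g+s$. By (1),

$$\frac{\det B_+}{\det B}=\frac{\langle s,B^{-1}s\rangle}{\|s\|^2}=\frac{1-3t+t^2}{1+t^2}+O(a).$$

The left side is continuous in $t$ and changes sign. It therefore vanishes at some $t=(3-\sqrt5)/2+O(a)$. For this $t$, the residual ratio is

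$$\frac{3t}{\sqrt{(1+3t)^2+t^2}}+O(a),$$

which lies between $1/2$ and $3/5$ for small $a$. Restart with the matrix $I$ and a residual in the direction $e_1$ of half the current length. Properties (i) and (ii) are preserved. ∎

For any of these sequences with $\eta_0\le1/20$, define $x_k=-\sum_{j\ge k}s_j$. Then $x_{k+1}=x_k+s_k$ and $g_k-x_k=\sum_{j\ge k}(s_j-y_j)$. By (i) and (ii),

$$\|g_k-x_k\|\le\eta_k\|g_k\|,\qquad0<\|x_{k+1}\|\le\tfrac23\|x_k\|.\tag{23}$$

When (iv) holds, it follows that $\limsup\|x_{k+1}\|/\|x_k\|>0$.

**Lemma 11.** *Let $\omega$ satisfy $(\mathcal R)$ and $\Sigma_p(\omega)=\infty$, and let $0<\epsilon<1$. The sequence $(\eta_k)$ in Proposition 10 can be chosen so that $\eta_k\to0$ and some $h\in C^2(\mathbb R^n)$ satisfies*

$$\nabla h(0)=0,\qquad\nabla h(x_k)=g_k,\qquad\|\nabla^2h(x)-I\|\le\min\{\epsilon,\omega(\|x\|)\}.$$

*Proof.* Let $\chi$ be a smooth function that equals 1 near the origin and is supported in $\frac16\mathbb B$. Put

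$$h(x)=\tfrac12\|x\|^2+\sum_k\langle g_k-x_k,x-x_k\rangle\,\chi\Big(\frac{x-x_k}{\|x_k\|}\Big).$$

By (23), the balls $U_k=x_k+\frac16\|x_k\|\mathbb B$ are disjoint. Hence $\nabla h(x_k)=g_k$, and $\|\nabla^2h-I\|\le C_1\eta_k$ on $U_k$, where $C_1\ge1$ depends only on $\chi$. If $\eta_k\to0$, then $h$ is also of class $C^2$ at the origin, with $\nabla h(0)=0$ and $\nabla^2h(0)=I$.

For a large integer $L$, choose

$$\eta_k=\frac{\omega(N_k^{-N_k})}{C_1},\qquad N_k=L(k+1).$$

This sequence is nonincreasing and tends to zero. Monotonicity and $\Sigma_p(\omega)=\infty$ give $\sum\eta_k^p=\infty$. For large $L$ we also have $C_1\eta_0\le\min\{\epsilon,1/20\}$.

By $(\mathcal R)$, $\eta_k\ge N_k^{-2A}/C_1$. Since $N_{k+2m}\le(2m+1)N_k$, property (ii) gives $\|g_{k+1}\|/\|g_k\|\ge N_k^{-(8A+1)}$ for large $L$. If also $L\ge8A+2$, then every $x\in U_k$ satisfies

$$\|x\|\ge\tfrac12\|g_k\|\ge\tfrac12N_k^{-(8A+1)k}\ge N_k^{-N_k}.$$

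Thus $C_1\eta_k\le\omega(\|x\|)$ on $U_k$. Outside these balls $\nabla^2h=I$. ∎

The examples extend to higher dimensions by adding $\frac12\|x'\|^2$ on the orthogonal complement. The residuals then stay in the original subspace, and the updates do not change the matrices on its complement.

*Proof of Theorem 8.* For the exact rule, take $f=h$ in setting (C). Since $\langle\nabla h(x_{k+1}),s_k\rangle=0$ and $h$ is strictly convex, each step is the exact one.

For the Wolfe rule, take $f=h$ in setting (B) with $\xi=0$. Choose $2\beta$ and $\epsilon$ no larger than the constant $\kappa$ following (17). By (iii), $\sigma_k\le\kappa$ for all $k$, so every unit step satisfies (16).

In both cases BFGS generates the sequence $(x_k)$, which is not q-superlinear. ∎

*Proof of Theorem 9.* Put $\mu=c/(1+c)$, and use setting (A) or (B) according to the update. For every $\lambda>0$, the points $z^k=\lambda x_k$, the vectors $w^k=-\lambda\mu g_k$, and the matrices $\mu B_k$ obey the recursions of the VMPPA.

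(a) For $T=I$ we have $D(z)=-\mu z$ and $(I+J/c)^{-1}=\mu I$. Take $\eta_k=\min\{\delta_k,1/20\}$. Then (23) gives $(\mathcal L)$, and $\lambda$ may be arbitrarily small.

(b) Take $h$ from Lemma 11 with $\epsilon=1/(2c)$. Put $\lambda=2(1+c)$ and $\tilde h(x)=\lambda^2h(x/\lambda)$. The map $P=I-\mu\nabla\tilde h$ is the gradient of a $C^2$ function whose Hessian has its spectrum in a fixed compact subset of $(0,1)$. Consequently $T=(P^{-1}-I)/c$ is the gradient of a strongly convex $C^2$ function. For this operator $D=-\mu\nabla\tilde h$, so $w^k=D(z^k)$ exactly.

Given $v$, let $x$ solve $\nabla\tilde h(x)=(1+c)v$. Then $T^{-1}(v)=x-cv$ and $\|x\|\le\lambda\|v\|$. Therefore

$$\|T^{-1}(v)-v\|=\|x-\nabla\tilde h(x)\|\le\omega(\|x\|/\lambda)\|x\|\le\lambda\omega(\|v\|)\|v\|.$$

Thus $T^{-1}$ is $\omega$-differentiable at the origin, with $\bar z=0$ and $J=I$. By (iii), suitable tails of the sequence start arbitrarily close to $(0,\mu I)$. None of them is q-superlinear.

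(c) Repeat the two arguments with the last sequence of Proposition 10. In (a), stop at the first singular matrix. In (b), begin at an arbitrarily late restart and stop at the next singular matrix. ∎

## 6. Concluding remarks.

The hypotheses under which [5] characterizes superlinear convergence do not ensure that the Broyden, BFGS, or DFP update achieves it. Theorems 6 and 9 identify what must be added for a fixed proximal parameter: square summability of the errors for Broyden's update, and cube summability for the symmetric updates. The counterexamples for Broyden's update are gradient maps, so the difference between the exponents is due to the updates themselves. Theorems 7 and 8 give the corresponding threshold for the classical BFGS method.

Several questions remain. Our examples use specially chosen starting points, and we do not know whether the failure can occur on a set of starting points of positive measure. The global theorem is proved only for BFGS. Finally, Theorem 8 leaves open the case of exact line searches in three variables. In two variables there is no such example. Indeed, after the normalization $\nabla^2f(\bar x)=I$, the relations $g_{k+1}\perp s_k$ and $s_{k+1}\perp y_k$ force the angle between $s_{k+1}$ and $-g_{k+1}$ to tend to zero, and this gives q-superlinear convergence.
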